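\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Robust and Adaptive Stochastic Approximation beyond Gradients:\\
An Error Floor and an Exponential Barrier below It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fukushima, Nitanda and Yamanishi analyzed stochastic approximation on a data stream with uniformly distributed outliers. Their mean field need not be a gradient; it is only related to a non-convex Lyapunov function. We extend the analysis to adaptively chosen outliers, inliers with only a finite variance, and both abrupt and gradual changes. We propose an algorithm with linear time and memory per datum that drops the coordinates of an update falling outside a learned window. It brings the mean field of the true distribution down to an explicit floor. With outlier ratio $\eps$, variance $\sigma_0^2$, and condition number $\kappa$ between the field and the gradient, the squared floor in the basic case is $\kappa^2\sigma_0^2\eps/(1-2\eps)$. We then show that the factor $\kappa^2$ marks a barrier in sample size. Exhaustive search removes it. Yet on a family of $p$-dimensional problems where our algorithm reaches the floor with $O(p^2\log p)$ updates, every algorithm needs $\Omega(2^p)$ updates to improve on the floor by more than an absolute constant factor.
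\end{abstract}

\section{Introduction}

\subsection{Purpose of this paper}

An online learner should be \emph{robust}, so that outliers do not mislead it, and \emph{adaptive}, so that it follows changes in the source of the data. \citet{FNY} studied these two demands for stochastic approximation (SA). Their algorithm, SRA, skips every update whose norm exceeds a fixed threshold. Their main theorem bounds the expected squared norm of the mean field when the outliers are uniform on a cube. They leave other outlier distributions and gradual changes open.

Their framework, taken from \citet{Karimi}, does not require the mean field $h$ to be the gradient of the Lyapunov function $V$. The two vectors may be nearly orthogonal. Without outliers this only slows convergence. With outliers it matters more, because a small bias in the estimate of $h$ can turn descent into ascent. We ask how small $h$ can be made in this framework under arbitrary outliers, and how many data this takes.

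\subsection{Related work}

\subsubsection{Robust learning from streams}

The closest later result is that of \citet{Merad}. For stochastic gradient descent (SGD) with an outlier ratio $\eps$, they obtain a squared error of the optimal order, which is $\eps$ under finite variance. Their analysis clips at a quantile of the uncontaminated gradient norm, which is not observable. Their non-convex result concerns a stationary gradient field with a uniformly bounded noise moment.

\citet{Sankararaman} treat drift, heavy tails and corruption for strongly convex losses. \citet{Prasad} and \citet{Diakonikolas} combine gradient descent with robust mean estimation, the latter in a streaming model. \citet{Maity} study corrupted Q-learning, where the field is not a gradient but comes from a contraction. \citet{Tang} study change detection under contamination. None of these results covers the general Lyapunov condition used here.

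\subsubsection{Robust aggregation and lower bounds}

In distributed learning, the coordinate-wise trimmed mean of stored gradients has a bias of optimal order \citep{Yin,AllouahA}. \citet{AllouahB} allow the variance to grow with the gradient. In our notation, they show that the breakdown point is at most $1/(2+\sigma_1^2)$, and they prove the lower bound $\frac14\eps\sigma_0^2/(1-(2+\sigma_1^2)\eps)$ using two indistinguishable quadratics.

Such two-point arguments hold for every sample size. They therefore cannot produce the factor $\kappa^2$, which disappears when data are unlimited. Our lower bound instead borrows the gated chain of \citet{Carmon}, and the idea of hiding a solution at the end of a path from \citet{Hirsch}.

\subsection{Significance of this paper}

\subsubsection{A guarantee for non-gradient fields under arbitrary outliers}

Theorem~\ref{thm:upper} replaces the main theorem of \citet{FNY}. It keeps their Lyapunov and variance conditions, and it needs neither uniform outliers nor light tails. It controls the field of the true distribution, and it accounts explicitly for changes in that distribution. The algorithm stores no data and uses no oracle quantile.

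\subsubsection{An exponential barrier}

Theorem~\ref{thm:lower} shows that, for ill-conditioned fields, our floor and our tolerated outlier ratio are optimal up to absolute constants among all algorithms that use subexponentially many updates. Proposition~\ref{prop:search} shows that this restriction on the number of updates is necessary. To our knowledge this separation is new. It does not occur for gradient fields, where our floor is the exact minimax error.

\section{Preliminaries}

\subsection{Problem setting}

At time $t=0,\dots,n-1$ the learner holds $\theta_t\in\R^p$, receives a datum $Y_{t+1}$, and computes the stochastic update $H_{\theta_t}(Y_{t+1})\in\R^p$. The point $\theta_0$ is fixed, and $\mathcal F_t$ is the history at time $t$.

\begin{assumption}\label{as:data}
Given $\mathcal F_t$, the law of $Y_{t+1}$ is $(1-\eps)f_t+\eps f_t^{\rm noise}$. The true distributions $f_t$ form a deterministic sequence. The distribution $f_t^{\rm noise}$ is arbitrary and may depend on $\mathcal F_t$.
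\end{assumption}

The mean field is $h_t(\theta)=\E_{Y\sim f_t}H_\theta(Y)$. We measure the error by $\E\|h_N(\theta_N)\|^2$, where $N$ is independent of the data and uniform on $\{0,\dots,n-1\}$.

\begin{assumption}\label{as:field}
There are functions $V_t:\R^p\to\R$ and constants $c_0,d_0,\sigma_1\ge0$ and $c_1,d_1,\sigma_0,L>0$ such that, for all $t$ and $\theta$:
\begin{description}
\item[(a)] $\|h_t(\theta)\|^2\le c_0+c_1\ip{\nabla V_t(\theta)}{h_t(\theta)}$;
\item[(b)] $\|\nabla V_t(\theta)\|\le d_0+d_1\|h_t(\theta)\|$;
\item[(c)] $\nabla V_t$ is $L$-Lipschitz;
\item[(d)] $\E_{Y\sim f_t}\|H_\theta(Y)-h_t(\theta)\|^2\le\sigma_0^2+\sigma_1^2\|h_t(\theta)\|^2$.
\end{description}
\end{assumption}

These are the conditions of \citet{Karimi} and \citet{FNY}, imposed at each time. They require $h_t$ to be neither bounded nor continuous. We put $\kappa=c_1d_1$ and take $\kappa\ge1$, enlarging $d_1$ if necessary. The \emph{gradient case} is $h_t=\nabla V_t$, with $c_0=d_0=0$ and $c_1=d_1=1$. An instance is \emph{stationary} if $f_t$ and $V_t$ do not depend on $t$.

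\subsection{Non-asymptotic analysis of SRA}

For a stationary instance, outliers uniform on $[-U,U]^d$, threshold $\gamma$ and a small constant step size $\rho$, Theorem~2 of \citet{FNY} states that
\begin{align}
\E\|h(\theta_N)\|^2\le{}&2c_0+2c_1(d_0+1)\int_\gamma^\infty e^{-z^2/M^2}\,dz
+\frac{2c_1\E[V(\theta_0)-V(\theta_n)]}{\rho n}\notag\\
&+2c_1\rho L\bigl((1-\eps)\sigma_0^2+\eps\min(dU^2,\gamma^2)\bigr).\label{eq:sra}
\end{align}

Two features of its proof matter for a comparison. First, it uses the tail bound $P(\|H\|\ge z)\le e^{-z^2/M^2}$. This does not follow from a finite variance, and it forces the mean field to be bounded.

Second, it identifies $h$ with the conditional mean of the \emph{observed} update. For the field of the true distribution, \eqref{eq:sra} can fail. Take $H_\theta(y)=\theta-y$, true data equal to $1$, $U=2$, $\theta_0=0$, $\rho\le1$ and $\gamma>4$. No update is dropped and $\E\theta_t\le1-\eps$, so $\E|h(\theta_t)|^2\ge\eps^2$. But the right side of \eqref{eq:sra} tends to zero when $\rho=n^{-1/2}$ and $n,\gamma\to\infty$. A guarantee for the true field has to account for the bias that outliers cause. We do not use \eqref{eq:sra} below.

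\section{Proposed algorithm}

\subsection{SA with a learned window}

We first describe a procedure for real inputs $X_1,\dots,X_b$. It has a trimming level $\tau\in(0,1/2)$, a rate $\eta>0$ and a scale $w>0$. Let $\clip(\cdot\,;a,a')$ be the projection onto $[a,a']$. Starting from $a_0^+=a_0^-=0$, set
\begin{equation}\label{eq:window}
\begin{aligned}
a_t^+&=\clip\bigl(\arsinh(X_t/w);\ a_{t-1}^+-\eta\tau,\ a_{t-1}^++\eta(1-\tau)\bigr),\\
a_t^-&=\clip\bigl(\arsinh(X_t/w);\ a_{t-1}^--\eta(1-\tau),\ a_{t-1}^-+\eta\tau\bigr),\\
I_t^\pm&=\tau\pm(a_t^\pm-a_{t-1}^\pm)/\eta,\qquad K_t=1-I_t^+-I_t^-.
\end{aligned}
\end{equation}
The output is
\begin{equation}\label{eq:output}
G=\frac1{(1-2\tau)b}\sum_{t=1}^bK_tX_t .
\end{equation}

The window is $[l_t,u_t]=[w\sinh a_t^-,\,w\sinh a_t^+]$. The weight $K_t$ is $1$ strictly inside it and $0$ outside it, and may be fractional at an endpoint. Each endpoint moves so as to exclude a fraction $\tau$ of the inputs. Algorithm~\ref{alg} runs this procedure in every coordinate. It uses $O(p)$ memory and $O(p)$ operations per datum.

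\begin{algorithm}[h]
\caption{SA with a learned window}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\tau$, $\eta$, $w$, step size $\rho$, block length $b$, horizon $n=bT$.
\FOR{$k=0,\dots,T-1$}
\STATE Set $w_k=p^{-1/2}\bigl(w+\|\theta_{kb}-\theta_0\|/(\rho T)\bigr)$.
\STATE For $t=kb,\dots,(k+1)b-1$, keep $\theta_t=\theta_{kb}$ and feed each coordinate of $H_{\theta_t}(Y_{t+1})$ to its own copy of \eqref{eq:window}, restarted for this block with scale $w_k$.
\STATE Collect the outputs \eqref{eq:output} in $G_k\in\R^p$ and set $\theta_{(k+1)b}=\theta_{kb}-\rho G_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Tracking a quantile by SA goes back to \citet{Robbins}. The fact that the exceedances of such a tracker telescope on any input sequence is used by \citet{Gibbs}. The $\sinh$ parametrization is that of \citet{Ghai}.

\subsection{Application to preconditioned updates}

Suppose that $h(\theta)=P(\theta)\nabla V(\theta)$, where $P(\theta)$ is symmetric with eigenvalues in $[a,a']\subset(0,\infty)$. Then Assumption~\ref{as:field}(a) and (b) hold with $c_0=d_0=0$, $c_1=a'$ and $d_1=1/a$. Thus $\kappa$ is the condition number $a'/a$. SGD has $\kappa=1$. The mean field of the online EM algorithm also has a preconditioned form \citep{Karimi}. Our results apply to it when the updates are defined, and the assumptions hold, on all of $\R^p$.

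\section{Convergence analysis}\label{sec:analysis}

The proofs of the results in this section are in Appendix~\ref{app}.

\subsection{Upper bound on the mean field}

For $0<\tau<1/2$ define
\begin{gather*}
\chi=1-2\tau,\qquad \lambda_\tau=\frac{\tau}{1-2\tau},\qquad \omega_\tau=\kappa\sigma_1\sqrt{\lambda_\tau},\qquad
\sigma(x)=\sqrt{\sigma_0^2+\sigma_1^2x^2},\\
r_\tau(x)=\sqrt{\lambda_\tau}\,\sigma(x),\qquad \Gamma_\tau(x)=c_0+c_1(d_0+d_1x)\,r_\tau(x).
\end{gather*}
On $(0,\infty)$ the ratio $\Gamma_\tau(x)/x^2$ decreases strictly from $\infty$ to $\omega_\tau$. Moreover, $\omega_\tau<1$ exactly when
\[
\tau<\eps^*:=\frac1{2+\kappa^2\sigma_1^2}.
\]
In that case the \emph{floor} $R_\tau$ is the unique positive solution of $R^2=\Gamma_\tau(R)$. It is continuous in $\tau$. If $c_0=d_0=0$, then
\begin{equation}\label{eq:floor}
R_\tau^2=\frac{\kappa^2\sigma_0^2\,\tau}{1-(2+\kappa^2\sigma_1^2)\tau}.
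\end{equation}
In general, if $\tau\le1/4$ and $\omega_\tau\le1/2$, the bounds $\max(\sigma_0,\sigma_1x)\le\sigma(x)\le\sigma_0+\sigma_1x$ give, up to absolute constants,
\begin{equation}\label{eq:order}
R_\tau^2\asymp c_0+c_1d_0\sigma_0\sqrt\tau+\tau(\kappa\sigma_0+c_1d_0\sigma_1)^2 .
\end{equation}

The first lemma gives the accuracy of the window procedure.

\begin{lemma}\label{lem:window}
Let $Q_1,\dots,Q_b$ be fixed laws on $\R$ whose average has mean $m$ and variance $v<\infty$. Put $s^2=m^2+v+w^2$. Suppose that the law of $X_t$ given the past is at least $(1-\eps)Q_t$. Let $0<\mu\le1/16$, $\eps\le(1-\mu)\tau$, $\eta=\mu^{3/2}$ and $b\ge\Lambda/(\mu^3\tau)$, where $\Lambda\ge1+\log(\sqrt b\,s/w)$. Then
\[
\Bigl(\E\bigl(|G-m|-\sqrt{\lambda_\tau v}\bigr)_+^2\Bigr)^{1/2}\le\nu\sqrt\tau\,s,
\qquad \nu:=30\mu/\chi^{3/2}.
\]
\end{lemma}

For the trimmed mean of a stored sample, the coefficient $\lambda_\tau$ follows from classical bounds on order statistics \citep{Arnold}. The lemma shows that it survives with constant memory, even when the outliers react to the window and keep it from converging.

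Let $\bar V_k$ and $\bar h_k$ be the averages of $V_t$ and $h_t$ over block $k$, and set
\[
V_{0,n}=\sum_{k=0}^{T-1}\E\bigl[\bar V_k(\theta_{kb})-\bar V_k(\theta_{(k+1)b})\bigr],\qquad
\delta_n^2=\frac1{\chi n}\sum_{t=0}^{n-1}\E\|h_t(\theta_t)-\bar h_{\lfloor t/b\rfloor}(\theta_t)\|^2 .
\]
For a stationary instance, $V_{0,n}=\E[V(\theta_0)-V(\theta_n)]$ as in \eqref{eq:sra}, and $\delta_n=0$. Finally, let $M_0=\sigma_0+\sqrt{c_0}+c_1\max_{t<n}\|\nabla V_t(\theta_0)\|$.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:data} and \ref{as:field} hold. Choose $\tau\in(0,\eps^*)$ and $\mu>0$ such that
\[
\eps\le(1-\mu)\tau,\qquad \nu=\frac{30\mu}{\chi^{3/2}}\le\frac{1-\omega_\tau}{44\kappa}.
\]
Run Algorithm~\ref{alg} with $\eta=\mu^{3/2}$, $\rho=\mu/(c_1L)$, $0<w\le\sigma_0$ and $b\ge\Lambda/(\mu^3\tau)$, where $\Lambda\ge2+\log\bigl((1+\sigma_1)n\sqrt p\,M_0/w\bigr)$. Then
\[
\E\|h_N(\theta_N)\|^2\le R_\tau^2+\frac4{1-\omega_\tau}\left[\nu\bigl(11\kappa R_\tau^2+2\tau c_1^2d_0^2\bigr)
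+\frac{c_1^2Lb\,(V_{0,n})_+}{\mu n}+\frac{2\kappa\delta_n^2}{\nu}+2c_1d_0\delta_n\right].
\]
\end{theorem}

The size of the outliers does not appear. The dimension and the scale $M_0/w$ enter only through the logarithm $\Lambda$.

\subsection{Effect of $\tau$ and of changes}

Write $\osc F=\sup F-\inf F$. We measure the total amount of change by
\[
\Delta_n=V_0(\theta_0)-\inf V_0+\sum_{t=0}^{n-2}\osc(V_{t+1}-V_t),\qquad
J_n=\sum_{t=0}^{n-2}\sup_\theta\|h_{t+1}(\theta)-h_t(\theta)\|^2 .
\]
In the two corollaries, $b=\lceil\Lambda/(\mu^3\tau)\rceil$ and $n$ is a multiple of $b$.

\begin{corollary}\label{cor:floor}
Let $0<\eps<\eps^*$ and $\iota>0$. There are $\tau,\mu,C$, depending only on $\eps,\iota,c_0,c_1,d_0,d_1,\sigma_0,\sigma_1$, such that
\[
\E\|h_N(\theta_N)\|^2\le R_\eps^2+\iota+C\,\frac{L\Delta_n\Lambda+J_n\Lambda^2}{n}.
\]
\end{corollary}

Thus changes do not raise the floor as long as $\Delta_n=o(n/\Lambda)$ and $J_n=o(n/\Lambda^2)$. They may be abrupt or gradual, and their times need not be known.

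\begin{corollary}\label{cor:tradeoff}
Consider the gradient case with $\sigma_1=0$, and take $\mu=10^{-4}$. There is an absolute constant $C$ such that, for every $\tau>0$ with $2\eps\le\tau\le1/4$,
\[
\E\|h_N(\theta_N)\|^2\le C\left(\tau\sigma_0^2+\frac{L\Delta_n\Lambda}{\tau n}\right).
\]
\end{corollary}

This is the tradeoff in its simplest form. A larger $\tau$ raises the floor, but it shortens the blocks and so speeds up adaptation. When admissible, the choice $\tau=\max\{2\eps,(L\Delta_n\Lambda/(\sigma_0^2n))^{1/2}\}$ gives
\[
O\bigl(\eps\sigma_0^2+\sigma_0\sqrt{L\Delta_n\Lambda/n}\bigr).
\]
Up to $\sqrt\Lambda$, the second term is the optimal high-dimensional rate for a stream with neither outliers nor changes \citep{Arjevani}.

\subsection{Lower bounds}

In this subsection an \emph{algorithm} is any randomized rule that chooses each $\theta_t$ from the past, observes only $H_{\theta_t}(Y_{t+1})$, and returns a point $\hat\theta$ after $n$ updates. It knows all the constants and has unlimited memory and computation. The hard instances are stationary, have i.i.d.\ data, and satisfy Assumptions~\ref{as:data} and \ref{as:field} with the given constants.

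\begin{theorem}\label{thm:lower}
There are absolute constants $c_*\in(0,1)$, $C_*$ and $\kappa_*$ with the following property. Let $\kappa\ge\kappa_*$, $0<\eps<1/2$ and $p\ge3$, and let $x>0$ satisfy $x^2\le\Gamma_{c_*\eps}(x)$. For every algorithm and every $n$ there is an instance on $\R^p$ with
\[
V(\theta_0)-\inf V\le C_*\,p^2(d_0+d_1x)^2/L
\qquad\text{and}\qquad
P\bigl(\|h(\hat\theta)\|\ge x\bigr)\ge1-(n+1)2^{2-p}.
\]
\end{theorem}

If $\eps<\eps^*$, we may take $x=R_{c_*\eps}$. This is within an absolute constant factor of $R_\eps$ in the range of \eqref{eq:order}. With the other constants fixed, Corollary~\ref{cor:floor} reaches $R_\eps^2+2\iota$ on these instances after $O(p^2\log p)$ updates. Getting below $R_{c_*\eps}$ with probability $1/2$ takes at least $2^{p-3}-1$ updates.

If $c_*\eps\ge\eps^*$, every $x$ is allowed. So $\eps^*$ is also, up to an absolute constant, the largest outlier ratio that a subexponential algorithm can tolerate.

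With enough data, on the other hand, the dependence on $\kappa$ and $d_0$ disappears.

\begin{proposition}\label{prop:search}
Let $\sigma_1=0$, $0<\eps<1/2$ and $\iota,\Delta>0$. There is an algorithm with a finite $n$ that, on every stationary instance on $\R^p$ with $V(\theta_0)-\inf V\le\Delta$, achieves
\[
\bigl(\E\|h(\hat\theta)\|^2\bigr)^{1/2}\le\sqrt{c_0}+2\sqrt{\lambda_\eps}\,\sigma_0+\iota .
\]
\end{proposition}

The last result uses the standard two-point method, as in \citet{AllouahB}. It covers small $\kappa$ and gives two senses in which the constant in $R_\eps$ is exact.

\begin{proposition}\label{prop:two}
Fix an algorithm, $n$, $0<\eps<1/2$ and $x>0$.
\begin{description}
\item[(i)] If $x\le r_\eps(x)$, there is an instance on $\R$ with $h=\nabla V/d_1$ and $V(\theta_0)-\inf V=d_1^2x^2/(2L)$ on which $\E|h(\hat\theta)|^2\ge x^2$.
\item[(ii)] If $x^2\le\Gamma_\eps(x)$ and $\iota>0$, there is an instance on $\R^2$ with bounded $V$ on which $\E[V(\theta_0)-V(\theta_n)]\le0$ and $\E\|h(\theta_N)\|^2\ge x^2-\iota$.
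\end{description}
\end{proposition}

By (i), \eqref{eq:floor} at $\tau=\eps$ is the exact minimax floor in the gradient case. Part (i) also shows that it has the right order when $c_0=d_0=0$, $\omega_\eps\le1/2$ and $\kappa<\kappa_*$. By (ii), no algorithm satisfies a bound of the form ``constant plus a nonnegative multiple of $V_{0,n}$'', such as \eqref{eq:sra}, on the whole class with a constant below $R_\eps^2$. For $\eps\ge\eps^*$ no finite constant is possible.

\section{Conclusion}

We gave a streaming algorithm that controls a non-gradient mean field under adaptive outliers and changing distributions. Its floor grows with the condition number $\kappa$. This growth can be avoided, but only with exponentially many updates.

Several questions remain. We have located the exponential barrier only up to an absolute constant. The lower bound uses discontinuous fields and one evaluation of $H$ per datum, and continuity or reuse of data might weaken it. Our numerical constants are large and have not been optimized, and we have not tested the algorithm empirically.

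\appendix
\section{Proofs for Section~\ref{sec:analysis}}\label{app}

Auxiliary notation is local to each proof. For a real random variable $Z$ we write $\|Z\|_2=(\E Z^2)^{1/2}$.

\subsection{Proof of Lemma~\ref{lem:window}}

Note that $\eta\le\mu/4\le1/64$, $\eta b\ge1$ and $(\mu b)^{-1/2}\le\mu\sqrt\tau$.

\paragraph{Step 1: the weights.}
The map $\clip$ is nondecreasing in both endpoints. Hence $a_t^-\le a_t^+$ by induction. From \eqref{eq:window}, $I_t^\pm\in[0,1]$ and
\[
I_t^+>0\Rightarrow X_t\ge u_t,\quad I_t^+<1\Rightarrow X_t\le u_t,\quad
I_t^->0\Rightarrow X_t\le l_t,\quad I_t^-<1\Rightarrow X_t\ge l_t .
\]
If both $I_t^\pm$ are positive, then $a_t^+=a_t^-$, so $I_t^++I_t^-=2\tau-(a_{t-1}^+-a_{t-1}^-)/\eta<1$. Therefore $(K_t,I_t^+,I_t^-)$ is always a probability vector. Also, $K_t>0$ implies $l_t\le X_t\le u_t$.

\paragraph{Step 2: moments of the window.}
Let $A_t=w^2e^{2a_t^+}$. We claim that
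\[
A_t-e^{-2\eta\tau}A_{t-1}\le\min\bigl\{(e^{2\eta}-1)e^{-2\eta\tau}A_{t-1},\ 8\eta(X_t^2+w^2)\bigr\}.
\]
The first bound holds because $a_t^+\le a_{t-1}^+-\eta\tau+\eta$. For the second, the left side vanishes unless $I_t^+>0$. In that case it is at most $(1-e^{-2\eta})A_t$, and $A_t\le(X_t+\sqrt{X_t^2+w^2})^2\le4(X_t^2+w^2)$.

Integrate the second bound against $(1-\eps)Q_t$ and the first against the remaining mass $\eps$. We have
\[
\eps(e^{2\eta}-1)\le2\eta\tau(1-\mu)(1+2\eta)\le2\eta\tau-\eta\tau\mu ,
\]
so the coefficient of $A_{t-1}$ is at most $e^{-\eta\tau\mu}\le1-\eta\tau\mu/2$. Thus
\[
\E A_t\le(1-\eta\tau\mu/2)\,\E A_{t-1}+8\eta(\E_{Q_t}X^2+w^2).
\]
Summing gives $\E A_b+\frac{\eta\tau\mu}2\sum_{t<b}\E A_t\le w^2+8\eta bs^2\le9\eta bs^2$. The same holds for $w^2e^{-2a_t^-}$.

Put $W_t=w\exp\max(a_t^+,-a_t^-)$. Since $a_t^-\le a_t^+$, this equals $w\exp\max(|a_t^+|,|a_t^-|)$. Then $|l_t|\le W_t$, and
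\begin{equation}\label{eq:moments}
\sum_{t=0}^{b-1}\E W_t^2\le\frac{36bs^2}{\tau\mu},\qquad \E W_b^2\le bs^2,\qquad \|a_b^\pm\|_2\le\Lambda .
\end{equation}
The last bound uses $|a_b^\pm|\le\log(W_b/w)\le\log(\sqrt b\,s/w)+W_b/(\sqrt b\,s)$.

\paragraph{Step 3: a comparison level.}
Let $\bar Q$ be the average of the $Q_t$. Put $r=\sqrt{\lambda_\tau v}$, $\gamma=r(1-\tau)/(2\tau)$ and $y=m-r+\gamma$.

If $v>0$, then $\min(X,y)\ge X-(X-m+r)^2/(4\gamma)$ for all $X$, because the parabola lies below $X$ and has maximum $y$. Since $v+r^2=2\gamma r$, this gives $\E_{\bar Q}\min(X,y)\ge m-r/2$. The same bound is trivial if $v=0$. Hence
\begin{equation}\label{eq:level}
(1-\tau)\E_{\bar Q}\min(X,y)-\tau y\ge\chi(m-r).
\end{equation}
We also have $(-y)_+\le|m|+r\le s/\sqrt\chi$ and $|y|\le2s/\sqrt{\tau\chi}$.

\paragraph{Step 4: a pathwise inequality.}
Let $l_t'=\min(l_t,y)$. By Step~1,
\begin{equation}\label{eq:convex}
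K_tX_t+I_t^+y+I_t^-l_t'\ge\max\{\min(X_t,y),\,l_t'\},
\end{equation}
because each of $X_t,y,l_t'$ that has positive weight is at least the right side.

The function $\phi(a)=\min(w\sinh a,y)$ is nondecreasing. It is nonpositive for $a\le0$ and at least $-|y|$ for $a\ge0$. Therefore
\[
\sum_tl_t'\,(a_t^--a_{t-1}^-)\ge\int_0^{a_b^-}\phi(a)\,da\ge-|y|\,|a_b^-| .
\]
It follows that $\sum_tI_t^-l_t'\le\tau\sum_tl_t'+|y||a_b^-|/\eta$. Moreover, $\sum_tI_t^+=\tau b+a_b^+/\eta$.

The conditional law of $X_t$ is at least $(1-\tau)Q_t$. On an enlarged probability space there are thus $O_t\in\{0,1\}$ with $P(O_t=0,\,X_t\in\cdot\mid\text{past})=(1-\tau)Q_t$. Define
\[
Z_t=(1-O_t)\min(X_t,y)+(O_t-\tau)l_{t-1}'-\tau y .
\]
Now sum \eqref{eq:convex} over $t$. The map $l\mapsto\max\{\min(X_t,y),l\}-\tau l$ is $1$-Lipschitz, so replacing $l_t'$ by $l_{t-1}'$ costs at most $|l_t-l_{t-1}|$. We obtain
\begin{equation}\label{eq:path}
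\chi bG\ge\sum_tZ_t-\sum_t|l_t-l_{t-1}|-\frac{|y|(|a_b^+|+|a_b^-|)}\eta .
\end{equation}

\paragraph{Step 5: the three errors.}
Put $E=b\mu\sqrt\tau\,s/\sqrt\chi$. The conditional means of the $Z_t$ are deterministic, and by \eqref{eq:level} their sum is at least $\chi b(m-r)$. The centered sum is a sum of two martingales. Using $\min(z,y)^2\le z^2+(-y)_+^2$ and \eqref{eq:moments},
\[
\Bigl\|\sum_t(Z_t-\E Z_t)\Bigr\|_2\le\sqrt{\frac{2bs^2}\chi}+\sqrt{\frac{36bs^2}\mu+\frac{\tau bs^2}\chi}
\le7s\sqrt{\frac b{\mu\chi}}\le7E .
\]

Next, $(l_t-l_{t-1})_+\le\eta\tau e^\eta W_{t-1}$ and $\sum_t|l_t-l_{t-1}|=2\sum_t(l_t-l_{t-1})_+-l_b$. By \eqref{eq:moments} and the Cauchy--Schwarz inequality,
\[
\Bigl\|\sum_t|l_t-l_{t-1}|\Bigr\|_2\le2\eta\tau e^\eta\frac{6bs}{\sqrt{\tau\mu}}+\sqrt b\,s\le13E .
\]

The last term of \eqref{eq:path} has norm at most $4s\Lambda/(\eta\sqrt{\tau\chi})\le4\sqrt\mu\,E\le E$. Altogether, $\|(m-r-G)_+\|_2\le21E/(\chi b)$.

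Negating the inputs negates $G$, so the same bound holds for $(G-m-r)_+$. The two variables have disjoint supports, and $21\sqrt2<30$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We drop the subscript $\tau$. For a sequence of random vectors put $\|Z\|_*=(n^{-1}\sum_{t<n}\E\|Z_t\|^2)^{1/2}$, where a quantity indexed by $k$ is repeated throughout block $k$. Let
\[
x=\|h_t(\theta_t)\|_*,\qquad e=\|G_k-h_t(\theta_t)\|_*,\qquad g=\|G_k\|_*\le x+e .
\]
These are finite, because each coordinate of $G_k$ is bounded by $w_k\exp(\eta b)/\chi$. We must bound $x^2$, and we may assume $x\ge R$. Then $\Gamma(x)\le x^2$. Since $\kappa\ge1$, this also gives $r(x)\le x$.

\paragraph{Step 1: Lemma~\ref{lem:window} applies in every block.}
Assumption~\ref{as:field}(a) implies
\begin{equation}\label{eq:hbound}
\|h_t(\theta)\|\le\sqrt{c_0}+c_1\|\nabla V_t(\theta)\|.
\end{equation}
Condition on $\mathcal F_{kb}$, and let $v_j,s_j$ be the quantities of the lemma for coordinate $j$. By \eqref{eq:hbound}, Assumption~\ref{as:field}(c) and (d), and $c_1L\le1/\rho$,
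\[
s_j\le w_k+(1+\sigma_1)\bigl(M_0+\|\theta_{kb}-\theta_0\|/\rho\bigr)\le2(1+\sigma_1)\sqrt p\,T\,(M_0/w)\,w_k .
\]
Since $\sqrt b\,T\le n$, we get $1+\log(\sqrt b\,s_j/w_k)\le\Lambda$. Also $\mu\le\nu\le1/44$.

\paragraph{Step 2: the estimation error.}
Writing $\operatorname{avg}$ for the average over the block, we have
\begin{align*}
\sum_jv_j&\le\operatorname{avg}\bigl(\sigma(\|h_t\|)^2+\|h_t-\bar h_k\|^2\bigr),\\
\sum_js_j^2&\le\operatorname{avg}\bigl(\sigma(\|h_t\|)^2+\|h_t\|^2\bigr)+pw_k^2 .
\end{align*}
Moreover, $\sqrt p\,w_k\le w+T^{-1}\sum_i\|G_i\|$. Hence $\|\sqrt p\,w_k\|_*\le w+g\le\sigma(x)+x+e$. The lemma and Minkowski's inequality give
\[
e\le r(x)+(1+\sqrt\lambda)\sqrt\chi\,\delta_n+\nu\sqrt\tau\bigl(2\sigma(x)+2x+e\bigr).
\]
Since $(1+\sqrt\lambda)\sqrt\chi\le\sqrt2$, $\tau\le\lambda$ and $\nu\le1/4$, it follows that
\begin{equation}\label{eq:e}
e\le(1+4\nu)\,r(x)+3\nu\sqrt\tau\,x+2\delta_n .
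\end{equation}
In particular $g\le4x+2\delta_n$, so $\mu g^2/2\le\nu(x^2+\delta_n^2)$.

\paragraph{Step 3: descent.}
For $t$ in block $k$, smoothness gives
\[
\ip{\nabla V_t(\theta_{kb})}{G_k}\le\frac{V_t(\theta_{kb})-V_t(\theta_{(k+1)b})}\rho+\frac{L\rho}2\|G_k\|^2 .
\]
Insert $h_t=G_k+(h_t-G_k)$ on the right side of Assumption~\ref{as:field}(a) and average. By Assumption~\ref{as:field}(b) and the Cauchy--Schwarz inequality,
\[
x^2\le c_0+c_1(d_0+d_1x)\,e+\frac{c_1^2Lb\,V_{0,n}}{\mu n}+\frac{\mu g^2}2 .
\]
Substitute \eqref{eq:e} and use the three bounds
\[
c_1(d_0+d_1x)r(x)\le x^2,\qquad 2c_1d_0\sqrt\tau\,x\le\tau c_1^2d_0^2+x^2,\qquad 2x\delta_n\le\nu x^2+\delta_n^2/\nu .
\]
The result is
\begin{equation}\label{eq:self}
x^2-\Gamma(x)\le11\kappa\nu x^2+2\nu\tau c_1^2d_0^2+\frac{c_1^2Lb\,V_{0,n}}{\mu n}+\frac{2\kappa\delta_n^2}\nu+2c_1d_0\delta_n .
\end{equation}

\paragraph{Step 4: solving for $x$.}
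We have $\Gamma(x)/x=c_0/x+c_1d_0r(x)/x+\kappa r(x)$. The first two terms are nonincreasing and the third is $\omega$-Lipschitz. So $\Gamma(x)/x\le R+\omega(x-R)$, and
\[
x^2-\Gamma(x)\ge(1-\omega)\,x(x-R)\ge\tfrac12(1-\omega)(x^2-R^2).
\]
Finally, $11\kappa\nu x^2\le11\kappa\nu R^2+\frac14(1-\omega)(x^2-R^2)$. Inserting both bounds in \eqref{eq:self} proves the theorem. \qed

\subsection{Proof of Corollaries~\ref{cor:floor} and \ref{cor:tradeoff}}

We may assume $\Delta_n<\infty$, and add constants so that $\inf V_t=0$ for all $t$. Then $\inf(V_{t+1}-V_t)\le0\le\sup(V_{t+1}-V_t)$, so $\sup|V_{t+1}-V_t|\le\osc(V_{t+1}-V_t)$. For $0\le i<b$,
\[
\sum_k\bigl[V_{kb+i}(\theta_{kb})-V_{kb+i}(\theta_{(k+1)b})\bigr]
\le V_i(\theta_0)+\sum_{k\ge1}(V_{kb+i}-V_{(k-1)b+i})(\theta_{kb})\le\Delta_n .
\]
Averaging over $i$ gives $V_{0,n}\le\Delta_n$.

Replacing $\bar h_k$ by $h_{kb}$ can only increase $\delta_n$. The Cauchy--Schwarz inequality then gives $\delta_n^2\le b^2J_n/(\chi n)$. For Corollary~\ref{cor:floor}, choose $\tau\in(\eps,\eps^*)$ with $R_\tau^2\le R_\eps^2+\iota/3$. Then choose an admissible $\mu$ so small that the term proportional to $\nu$ is at most $\iota/3$. The term linear in $\delta_n$ is at most $\iota/3+C\delta_n^2$.

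For Corollary~\ref{cor:tradeoff}, the function $V_t-V_{kb}$ is $2L$-smooth. Hence $\|h_t-h_{kb}\|^2\le4L\osc(V_t-V_{kb})$, and so $\delta_n^2\le4Lb\Delta_n/(\chi n)$. Now apply Theorem~\ref{thm:upper} with $\omega_\tau=0$, $\kappa=1$, $\chi\ge1/2$ and $R_\tau^2\le2\tau\sigma_0^2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We build $2^D$ Lyapunov functions whose descent paths lead to disjoint targets. At any point outside its own target, each function increases along one of six directions that are common to the whole family. The outliers will conceal which of the six it is.

\begin{lemma}\label{lem:maze}
Let $D\ge1$. For $s\in\{\pm1\}^D$ put
\[
U_s=\{(u,z)\in\R\times\R^D:\ s_iz_i\ge1\text{ for all }i\}.
\]
There are $C^1$ functions $A$ and $\Phi_s$ on $\R^{D+1}$, and Borel unit vector fields $v_1,\dots,v_6$, with $A$ and the $v_k$ independent of $s$, such that:
\begin{description}
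\item[(a)] $\Phi_s(0)-\inf\Phi_s\le10D$, and $\nabla\Phi_s$ is $C_0D$-Lipschitz for an absolute constant $C_0$;
\item[(b)] $\|\nabla\Phi_s-\nabla A\|\le75+\frac12\|\nabla A\|$ everywhere;
\item[(c)] $\max_k\ip{\nabla\Phi_s}{v_k}\ge1/12$ outside $U_s$.
\end{description}
\end{lemma}

\begin{proof}
Define four functions of one variable by
\begin{align*}
\psi'(u)&=(1-|u-1|)_+, &\psi(0)&=0,\\
\psi_0'(u)&=\clip(2-u;0,1), &\psi_0(0)&=0,\\
S'(y)&=\min\{1,(2-y)_+,(y+3)_+\}, &S(-3)&=3,\\
B'(u)&=256\min\{1,u_+,(D+2-u)_+\}, &B(0)&=0.
\end{align*}
Then $0\le\psi\le1$ and $3\le S\le7$. For $i\ge1$ let
\[
\psi_i(u)=\psi(u-i),\quad \phi(y)=\psi(2y),\quad W(y)=1-\psi(|y|),\quad y_i=s_iz_i,\quad \Pi_i=\prod_{k<i}\phi(y_k).
\]
Set $\Phi_s=A+F_s$, where
\begin{align*}
A(u,z)&=\sum_{i=1}^D\Bigl[B(u-i-2)\,W(z_i)+\tfrac12(|z_i|-2)_+^2\Bigr],\\
F_s(u,z)&=u-3\psi_0(u)-\sum_{i=1}^D\psi_i(u)\,\Pi_i\,S(y_i).
\end{align*}
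The variable $u$ is the depth in a binary tree, and the sign of $z_i$ is the $i$th branch. The function $F_s$ rewards depth after correct choices and penalizes it after a wrong one. The function $A$ separates branches already passed. We shall use
\begin{equation}\label{eq:partial}
-\partial_{y_j}F_s=\psi_j\Pi_jS'(y_j)+\phi'(y_j)\sum_{i>j}\psi_iS(y_i)\prod_{k<i,\,k\ne j}\phi(y_k),
\end{equation}
in which both terms are nonnegative.

\emph{(a)} We have $\Phi_s(0)=0$, $A\ge0$ and $u-3\psi_0(u)\ge-3$. Thus $\Phi_s\ge-3-7D\ge-10D$.

For smoothness, note that $\phi'^2\le8(1-\phi)$ and that $|\phi''|\le4$ almost everywhere. Regard the $\phi(y_k)$ as the success probabilities of independent trials. Then $\|\nabla\Pi_i\|^2$ is at most $8$ times the probability of exactly one failure. The squared Frobenius norm of the off-diagonal part of $\nabla^2\Pi_i$ is at most $128$ times the probability of exactly two failures. Its diagonal entries are at most $4$ in absolute value. So each summand of $F_s$ has a Hessian of norm $O(1)$.

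The Hessian of $A$ consists of a $uu$ entry of size $O(D)$, $uz_i$ entries of size $O(1)$, and a diagonal $z$ block of norm $O(D)$. All gradients are locally Lipschitz, so these almost-everywhere bounds prove (a).

\emph{(b)} Since $\sum_{i\ge0}\psi_i'\le1$, we have $|\partial_uF_s|\le6$ and $\sum_{i>j}\psi_i(u)\le\min\{(u-j-1)_+,D\}$. Also $\phi'(y)\le4\psi'(|y|)$ for all $y$, and $S'(y)\le2\psi'(|y|)$ for $y\ge1/2$. By \eqref{eq:partial}, $\partial_{z_j}F_s=0$ for $u\le j$, and otherwise
\[
|\partial_{z_j}F_s|\le\Pi_j\mathbf 1\{y_j<1/2\}+\psi'(|z_j|)\bigl(2+28\min\{(u-j-1)_+,D\}\bigr).
\]
The first terms form a vector of norm at most $\sqrt{4/3}$, because $y_j<1/2$ implies $\Pi_{j+1}\le\Pi_j/2$. The second terms with $0<u-j<3$ form a vector of norm at most $(2^2+30^2+58^2)^{1/2}<66$.

If $u-j\ge3$, put $a=\min(u-j-2,D+1)\ge1$. The second term is then at most $58a\,\psi'(|z_j|)$, whereas
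\[
|\partial_{z_j}A|\ge B(u-j-2)\,\psi'(|z_j|)\ge128a\,\psi'(|z_j|).
\]
Here we used that $W'$ vanishes where $|z_j|\ge2$. Adding the contributions gives (b).

\emph{(c)} Let $j_0$ be the first index with $|z_{j_0}|<1$. Let $\xi$ have $z_i$-component $W'(z_i)$ for $i<u-2$, and all other components zero. The six directions are
\[
\pm e_u,\qquad \pm e_{z_{\lfloor u\rfloor-1}},\qquad -\operatorname{sign}(z_{j_0})\,e_{z_{j_0}},\qquad \xi/\|\xi\| ,
\]
with $e_u$ in place of any that is zero or undefined. They do not depend on $s$.

Take a point outside $U_s$, and let $j$ be the first index with $y_j<1$. Then $\Pi_i=1$ for $i\le j$. There are four cases.

\emph{Case 1: $u\le j+1$.} Here $\sum_{i=0}^j\psi_i'(u)=1$, so $\partial_uF_s\le-2$. Every $i<u-2$ has $y_i\ge1$, and hence $W(z_i)=\xi_i^2/2$. Thus $\partial_uA\le128\|\xi\|^2$. If $\|\xi\|\le1/12$, then $\partial_u\Phi_s\le-1$. Otherwise, \eqref{eq:partial} gives $\partial_{z_i}\Phi_s=(1+B(u-i-2))\xi_i$ whenever $\xi_i\ne0$. Hence $\ip{\nabla\Phi_s}{\xi/\|\xi\|}\ge\|\xi\|>1/12$.

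\emph{Case 2: $j+1<u<j+2$.} Here $j=\lfloor u\rfloor-1$, $\psi_j\ge1/2$ and $B(u-j-2)=0$. So
\[
\partial_{y_j}\Phi_s\le-\tfrac12S'(y_j)-(-y_j-2)_+\le-\tfrac12 .
\]

\emph{Case 3: $u\ge j+2$ and $0<y_j<1$.} Here $j=j_0$ and $s_j=\operatorname{sign}z_j$. Since $\partial_{y_j}A\le0$, we get $\partial_{y_j}\Phi_s\le-1$.

\emph{Case 4: $u\ge j+2$ and $y_j\le0$.} Here $\psi_i'(u)=0$ for $i\le j$ and $\Pi_i=0$ for $i>j$. Since $\partial_uA\ge0$, we get $\partial_u\Phi_s\ge1$.
\end{proof}

We now prove the theorem with $\kappa_*=6300$ and $c_*=10^{-9}$. Translate so that $\theta_0=0$. Let $D=p-2$ and $g=d_0+d_1x$, and let $\theta'$ denote the first $D+1$ coordinates of $\theta$. Define
\[
V_s(\theta)=\frac{ga}{525}\,\Phi_s(\theta'/a),\qquad a=\frac{C_0Dg}{525L}.
\]
Then $V_s$ is $L$-smooth, and $V_s(0)-\inf V_s\le C_*p^2g^2/L$. Below, the objects of Lemma~\ref{lem:maze} are evaluated at $\theta'/a$, and vectors are extended by a zero last coordinate. In particular $\nabla V_s=(g/525)\nabla\Phi_s$.

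We specify the field $h_s$ and the law of the update in three regions. We also define, for every $\theta$, a reference law $P_\theta$ that does not depend on $s$.

\paragraph{Inside $U_s$.}
Let every update equal $h_s=\nabla V_s/d_1$. Assumption~\ref{as:field} holds because $\kappa\ge1$.

\paragraph{Where $\|\nabla A\|>300$.}
Let $P_\theta$ be the point mass at $g\nabla A/(300d_1)$. Outside $U_s$, let $h_s$ and every update equal this vector. Then $\|h_s\|\ge g/d_1\ge x$.

By Lemma~\ref{lem:maze}(b), $\|\nabla\Phi_s\|\le\frac74\|\nabla A\|$ and $\ip{\nabla\Phi_s}{\nabla A}\ge\frac14\|\nabla A\|^2$. Hence $\|\nabla V_s\|\le d_1\|h_s\|$ and $c_1\ip{\nabla V_s}{h_s}\ge(\kappa/7)\|h_s\|^2\ge\|h_s\|^2$.

\paragraph{Where $\|\nabla A\|\le300$.}
Put $q=\eps/6$, $\varrho=\min\{x,\sqrt q\,\sigma(x)\}$ and $\zeta=\sqrt{x^2-\varrho^2}\,e_p$. Writing $[y]$ for the point mass at $y$, let
\[
P_\theta=(1-\eps)[\zeta]+q\sum_{k=1}^6[\zeta+\varrho v_k/q].
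\]
Outside $U_s$, take the first $k$ given by Lemma~\ref{lem:maze}(c). Let the true update have law $Q=(1-q)[\zeta]+q[\zeta+\varrho v_k/q]$. Its mean $h_s=\zeta+\varrho v_k$ has norm $x$, and its variance is at most $\varrho^2/q\le\sigma(x)^2$.

By Lemma~\ref{lem:maze}(b), $\|\nabla\Phi_s\|\le525$, so $\|\nabla V_s\|\le g=d_0+d_1\|h_s\|$. Furthermore,
\[
c_0+c_1\ip{\nabla V_s}{h_s}\ge c_0+c_1g\varrho/6300\ge x^2 .
\]
If $\varrho=x$, the last step follows from $\kappa\ge6300$. Otherwise it follows from $x^2\le\Gamma_{c_*\eps}(x)$ and $\lambda_{c_*\eps}\le2c_*\eps\le q/6300^2$.

Since $P_\theta\ge(1-\eps)Q$, we may give the outlying update the law $(P_\theta-(1-\eps)Q)/\eps$. The observed update then has law $P_\theta$.

\paragraph{Conclusion.}
These laws can be realized with i.i.d.\ data. Let $Y$ consist of an outlier flag and a uniform variable, and let $H_\theta(Y)$ use the uniform variable to sample the law prescribed by the flag.

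In instance $s$, every point outside $U_s$ has $\|h_s\|\ge x$ and observation law $P_\theta$. Run the algorithm against the reference laws. The sets $U_s$ are disjoint. So for some $s$, the probability that one of $\theta_0,\dots,\theta_{n-1},\hat\theta$ falls in $U_s$ is at most $(n+1)2^{-D}$. The run on instance $s$ can be coupled to agree with the reference run until it first enters $U_s$. This proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:search}}

Put $a=\iota/(6c_1)$. The coercive function $V(\theta)+a\|\theta-\theta_0\|$ has a minimizer within distance $\Delta/a$ of $\theta_0$, and $\|\nabla V\|\le a$ there. Take a finite $(a/L)$-net of this ball. By \eqref{eq:hbound}, it contains a point $\theta^*$ with $\|h(\theta^*)\|\le\sqrt{c_0}+\iota/3$. On the whole net, $\|h\|\le\sqrt{c_0}+c_1(\sqrt{2L\Delta}+L\Delta/a)$.

At each point of the net, run \eqref{eq:window} in every coordinate to obtain $G(\theta)$. Return a minimizer $\hat\theta$ of $\|G(\theta)\|$. Then
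\[
\|h(\hat\theta)\|\le\|h(\theta^*)\|+2\max_\theta\|G(\theta)-h(\theta)\| .
\]
By Lemma~\ref{lem:window}, the $L^2$ norm of the maximum is at most $\sqrt{\lambda_\tau}\sigma_0+C\nu$. Here $C$ depends on the net, the scale $w$ and the known constants, but not on $\mu$. Take $\tau>\eps$ close to $\eps$, then $\mu$ small, then $b$ large. \qed

\subsection{Proof of Proposition~\ref{prop:two}}

Translate so that $\theta_0=0$, and write $r=r_\eps$. Suppose that two fields $h_\pm$ admit a function $\zeta$ with $\|h_\pm-\zeta\|\le r(\|h_\pm\|)$ everywhere. Put $q=\eps/(1-\eps)$ and
\[
H_\theta(0)=\zeta(\theta),\qquad H_\theta(\pm1)=\zeta(\theta)+(h_\pm(\theta)-\zeta(\theta))/q .
\]
In instance $\pm$, a true datum is $\pm1$ with probability $q$ and $0$ otherwise, and an outlier is $\mp1$. The true update has mean $h_\pm$ and variance $\|h_\pm-\zeta\|^2/\lambda_\eps\le\sigma(\|h_\pm\|)^2$. In both instances the observed datum takes the values $-1,0,1$ with probabilities $\eps,1-2\eps,\eps$. So the two runs of the algorithm have the same law.

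\emph{(i)} Take $h_\pm(\theta)=L\theta/d_1\pm x$ and $V_\pm=d_1^2h_\pm^2/(2L)$. The function $r$ is even and convex, so $r(h_+)+r(h_-)\ge2r(x)\ge2x=h_+-h_-$. Hence a suitable $\zeta$ exists. Since $(h_+^2+h_-^2)/2\ge x^2$ everywhere, one of the two instances has error at least $x^2$.

\emph{(ii)} Let $g=d_0+d_1x$ and $\varrho=\min\{x,r(x)\}$. Then $x^2\le c_0+c_1g\varrho$, by the hypothesis or by $\kappa\ge1$. For $a>0$ put $\phi(u)=\bigl(1-L(|u|-a)_+/g\bigr)_+$. With $u$ the first coordinate of $\theta$, define
\[
V_\pm=\pm g\int_0^u\phi,\qquad h_\pm=\phi(u)\bigl(\pm\varrho,\sqrt{x^2-\varrho^2}\bigr),\qquad \zeta=\frac{h_++h_-}2 .
\]
Assumption~\ref{as:field}(a)--(c) holds, and $\|h_\pm-\zeta\|=\phi\varrho\le r(\phi x)$. Since $V_-=-V_+$, one of the two instances has $\E[V(\theta_0)-V(\theta_n)]\le0$.

Until it leaves the strip $|u|\le a$, the run agrees with the run for $\phi\equiv1$. So the probability of leaving within $n$ steps tends to zero as $a\to\infty$. Inside the strip, $\|h_\pm\|=x$. \qed

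\end{document}
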